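# Faster Ways of Computing a Basic Flow and of Solving the Reach Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a given flow in a network of $m$ arcs can be turned into a basic flow in deterministic $O(m\log\log m)$ time. A flow is basic if every undirected cycle has an arc at its lower or upper bound. The algorithm runs on a word RAM and accepts arbitrary integral bounds and flow values that fit into $O(1)$ words. On sparse networks the previous bound, obtained with dynamic trees, is $O(m\log m)$.

We also answer Han's question about the Reach problem on acyclic graphs by processing $q$ inputs in deterministic $O((m+q)\log m/\log\log m)$ time. The forest structure we use is optimal in the cell-probe model. If the input sequence is fixed in advance, randomization gives expected time $O((m+q)\log^{2/3}m)$.

Keywords: Algorithms, basic flow, cycle cancelling, dynamic trees, Union-Split-Find.

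## 1 Introduction

Many flow computations push flow along a path or a cycle until some arc reaches a bound, and then repeat. The dynamic trees of Sleator and Tarjan [16] do this in logarithmic time per arc, which is optimal for general dynamic trees [15]. Han [12] sought to remove this factor from the blocking flow step of Goldberg and Rao [9]. He isolated a task that he called the Reach problem, solved it in $O((m+q)\log m)$ time, and asked for a faster solution. The maximum flow bounds of [9][12] have since been overtaken [2][19], but the question of which flow computations need the logarithm remains.

Our main result concerns the undirected counterpart of a blocking flow. Given a flow, we want a flow with the same vertex balances in which every cycle, taken without regard to direction, contains an arc at a bound. Such a flow is a vertex of the flow polytope and is called basic. This task turns an interior solution into a spanning tree solution, and a transportation plan into a sparse one.

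Dynamic trees solve it in $O(m\log m)$ time. Flow rounding is the special case with integral balances in which the bounds of each arc are consecutive integers. For that case Cohen [4] spends linear time per fractional bit, and Kang and Payor [14] cancel cycles in $O(m\log(n^2/m))$ time on $n$ vertices. We know of no earlier $o(m\log m)$ bound for basic flows in sparse networks.

In this paper we compute a basic flow in deterministic $O(m\log\log m)$ time on a word RAM, for integral data of $O(1)$ words each (Theorem 4). The bound does not depend on the word length. There are two variants:

- In the same expected time we can produce a random basic flow whose expectation is the given flow.
- With an extra factor $\log(2/\epsilon)$ in the time, we can keep the excess of the cost over the optimum from growing by more than a factor $1+\epsilon$ (Theorem 5). This is weaker than the guarantee of cycle cancelling, which never increases the cost.

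For the Reach problem we obtain deterministic time $O((m+q)\log m/\log\log m)$ (Theorem 1). No general data structure for the forest operations involved can do better (Theorem 2). A random choice of the forest nevertheless gives expected time $O((m+q)\log^{2/3}m)$ for input sequences fixed in advance (Theorem 3). We do not improve the $O(m\log(n^2/m))$ bound [10] for blocking flows in general acyclic networks.

Several ingredients are known. Arcs with room to spare are contracted, as in [9][12]. Euler tours are used to clear bits, as in [4]. Each round makes a constant fraction of the arcs tight, as in the partial coloring method [1]. To these we add a way of clearing all low order bits of many arcs in $O(\log\log m)$ passes. We also show how to bring many arcs exactly to their bounds when other arcs on the same cycles have almost the same room.

Section 2 contains definitions and two standard lemmas. Section 3 treats the Reach problem and is independent of the later sections. Section 4 sets up the cycle cancelling framework, Section 5 gives our algorithm for basic flows, and Section 6 lists open questions.

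## 2 Preliminaries

A graph $G=(V,E)$ has $n$ vertices and $m$ arcs. Parallel arcs and loops are allowed, and no vertex is isolated. Logarithms are binary, and in time bounds they are taken to be at least 1. We use a word RAM with multiplication and with words of at least $\log m$ bits. Every input number is an integer of $O(1)$ words. The leading bit of such a number can be found in constant time [8].

Each arc $a$ has bounds $l(a)\le u(a)$. A *flow* is a function $f$ with $l\le f\le u$. The *balance* of a vertex is its outflow minus its inflow. A *circulation* is any function on the arcs, of either sign, with all balances zero. It is a *unit* circulation if its values lie in $\{-1,0,1\}$.

Except in Section 3, cycles and forests ignore directions. An arc is *free* if $l(a)<f(a)<u(a)$. A flow is *basic* if its free arcs form a forest.

The *cycle rank* of a graph is the number of arcs outside a spanning forest. A *chord* of a forest $T$ is an arc outside $T$ with both ends in one tree. It closes one cycle with $T$, which we call its cycle. Any values on a set of chords extend uniquely to a circulation on these chords and $T$, and the extension takes linear time. A set of arcs is *even* if every vertex has even degree in it.

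**Lemma 1:** Given a forest $T$ and a set $X$ of chords, we can find in linear time an even set $Z$ with $X\subseteq Z\subseteq X\cup T$. Given an even set, we can find in linear time a unit circulation that is nonzero exactly on it.

**Proof:** Start with $Z=X$ and work up from the leaves, adding the arc above a vertex when the degree of that vertex is odd. For the second claim, split the even set into closed trails and send one unit around each. □

**Lemma 2:** Let $Z$ be an even set, and let $K$ be a bridgeless subgraph with nonnegative arc weights. In linear time we can find an even set that agrees with $Z$ outside $K$ and contains at most half the weight of $K$.

**Proof:** In each component of $K$ we need a subset with the same degree parities as the part of $Z$ in that component. Take an ear decomposition that starts from a single vertex. Exactly two subsets of the last ear give its inner vertices the required parities, and they are complementary. Keep the lighter one, remove the ear, update the required parities at its ends, and repeat. The last vertex gets the right parity because degree sums are even. □

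## 3 The Reach Problem and a Faster Union-Split-Find Algorithm

In the Reach problem [12] we are given an acyclic directed graph and a set $B$ of vertices, and $q$ inputs arrive online. An input either deletes a vertex of $B$ from the graph, or names a vertex $v$ and asks for a remaining vertex of $B$ reachable from $v$, if there is one. A path may stop at the first vertex of $B$ that it meets, so we remove all arcs leaving $B$.

We maintain a rooted forest with three kinds of updates. *Make* creates a vertex. *Link*$(v,w)$ makes the root $v$ a child of a vertex $w$ in another tree. *Delete* removes a root, whose children become roots. The query *Find*$(v)$ returns the root of the tree containing $v$.

Han keeps long ordered sets under Union, Split and Find. We keep all such sets short. Fix $R\ge8$ and give every vertex a *rank*, which starts at 0 and never decreases. A *part* is a maximal connected set of vertices of equal rank. Its *top* is its highest vertex, and its *leaves* are its vertices with no child in the part. Between operations we maintain:

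(1) The rank of a parent is at least that of its child.

(2) A vertex of rank $j$ has at least $(R/2)^j$ descendants, counting itself.

(3) Every part has fewer than $R$ leaves.

Each part is divided into vertical paths called *segments*, each having a leaf as its lowest vertex. The segments of a part form a tree. We store this tree as a list of nested parentheses, with one pair for each segment. A segment knows its highest vertex and keeps its vertices in a linked list. A vertex finds its segment through a union-find structure.

To execute Find, we pass from a vertex to its segment, to the first item of the list, to the top of the part, and then to the parent of the top. We repeat until we reach the root. Updates use three subroutines.

*Pop* removes the top $x$ from its part. It shortens the segment of $x$. For every other segment hanging from $x$ in this part, it splits off the corresponding sublist, which now describes a separate part.

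*Attach* joins a part with top $x$ to the part of the parent $w$ of $x$, when the two ranks are equal. It inserts the list of $x$ after the opening parenthesis of the segment of $w$. If $w$ was a leaf, it also unites the two segments and removes the parentheses of the lower one.

*Raise*$(w,j)$ pops, from the top down, all ancestors of $w$ of rank below $j$, including $w$. It gives them rank $j$ and makes them one new segment. If the parent of this segment has rank $j$, it attaches the segment.

Delete pops and removes the root. For Link$(v,w)$, let $j$ be the rank of $v$. We call Raise$(w,j)$ if $w$ has smaller rank, and then attach the part of $v$ if $w$ has rank $j$. This preserves (1) and (2).

One part, of rank $j$ say, may now *overflow*, having $L$ leaves with $R\le L\le2R-2$. We pop its top and keep popping in the resulting piece with more than $L/2$ leaves, as long as there is such a piece. The popped path receives rank $j+1$, as in Raise. Each popped vertex lies above more than $R/2$ leaves with disjoint subtrees, so (2) holds. The remaining pieces satisfy (3). A part of rank $j+1$ gains at most one leaf, and if it overflows we repeat.

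**Lemma 3:** Suppose that lists of $O(R)$ items can be split and concatenated in time $t_1$. Suppose also that the first item and the length of the list containing a given item can be found in time $t_2\le t_1$. Then $N$ updates and $q$ Finds take time
$$O\bigl(N(\rho+t_1+\log\log N)+q\rho t_2\bigr),$$
where $\rho\le1+\log N/\log(R/2)$ is the number of ranks used.

**Proof:** The bound on $\rho$ follows from (2). A Find visits at most $\rho$ parts. A vertex is popped at most $\rho$ times, so scanning the children of popped vertices takes $O(N\rho)$ steps.

Consider the sum over all parts of the squared number of leaves. Pops do not increase it. Apart from overflows, an update increases it by $O(R^2)$. An overflow decreases it by at least $R^2/2-2R\ge R^2/4$. Hence there are $O(N)$ overflows, new segments and calls to Attach. Each sublist split off by Pop undoes an earlier Attach, and a Pop that splits off nothing needs no list operation. Thus the updates use $O(N)$ list operations.

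The union-find structure has $O(N)$ elements, so $k$ searches in it take $O(k+N\log\log N)$ time [17]. □

We now apply this to the Reach problem. Give each vertex of $B$ a fixed label in $\{0,\ldots,D\}$, which becomes $-1$ when the vertex is deleted. All other vertices start with label $D$. The forest contains the vertices with nonnegative labels.

While there is a root $v\notin B$, we continue scanning its outgoing arcs for a head $w$ with the same label, and execute Link$(v,w)$ if we find one. If the arcs run out, we Delete $v$ and decrease its label. If the new label is nonnegative, we Make $v$ again and restart its scan. This is the scanning method of Even and Shiloach [6].

The label of the tail of an arc is always at least that of its head. When the process stops, every root lies in $B$ and has the label of its whole tree. Thus Find$(v)$ returns a remaining vertex of $B$ of largest label reachable from $v$, and $v$ has label $-1$ exactly when there is none. All deletions together cause $O(m(D+1))$ scanning steps and updates.

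Take $D=0$ and $R=8+\lceil\sqrt{\log m}\,\rceil$. Let every list item point to a header, and rebuild a list whenever it changes. Then $t_1=O(R)$ and $t_2=O(1)$, and Lemma 3 gives:

**Theorem 1:** The Reach problem with $q$ inputs can be solved deterministically in $O((m+q)\log m/\log\log m)$ time.

The same amortized bound per operation is known for set union with backtracking [18]. For our forest operations it cannot be improved.

**Theorem 2:** Suppose a cell-probe structure with $O(\log N)$-bit cells executes every sequence of $N$ operations Make, Link, Delete and Find in amortized time $t$ per operation. Then $t=\Omega(\log N/\log\log N)$.

**Proof:** We use the following result of [7][15]. If $k$ bits are maintained in $O(\log k)$-bit cells with polylogarithmic amortized time per bit flip, then prefix parity queries need amortized time $\Omega(\log k/\log\log k)$. This holds already for sequences of polynomial length.

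Build a complete binary tree over the bits, and store at each node the parity of the bits below it. Represent a node $y$ by two forest vertices $y_0,y_1$. Let $p$ be the parent of $y$. If $y$ is a left child, link $y_c$ to $p_c$. If it is a right child, link $y_c$ to $p_{c\oplus e}$, where $e$ is the parity of its sibling.

A Find from copy 0 of leaf $i$ reveals the parity of the first $i-1$ bits. To flip a bit, Delete both copies of each proper ancestor of its leaf, from the top down. Then Make new copies and restore the links. A flip takes $O(\log k)$ operations and a query takes one, which proves the theorem. □

Theorem 2 does not cover algorithms that use the graph to choose a convenient forest. Random labels, similar to the random ranks of Cohen [5], give such a choice.

**Theorem 3:** There is a randomized algorithm for the Reach problem that always answers correctly and takes expected time $O((m+q)\log^{2/3}m)$ on every input sequence fixed in advance.

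**Proof:** Put $D=\lceil\log^{1/3}n\rceil$, $k=2^{D^2}$ and $R=2^{D+2}$. Choose the labels in $B$ independently, so that a label is at least $i$ with probability $k^{-i}$ for $0\le i\le D$. Store the lists in balanced trees, so that $t_1,t_2=O(D)$.

We stop the ranks at $D$. Parts of rank $D$ have no lists and never overflow. Instead, each of their segments may remember a vertex of $B$, and this memory is *valid* while that vertex remains. On reaching rank $D$, a Find climbs segment by segment until it meets a valid memory or the root. It then writes the answer into the segments it passed. When two segments are united, we keep the memory of the upper one.

The tree of a remaining vertex of $B$ loses no vertices, so valid memories are correct. A union loses no valid memory, since the lower segment is new or comes from a tree whose root was outside $B$. By (2), a tree of $s$ vertices has at most $s/k$ segments of rank $D$. Hence the number of memories written is at most $n+S/k$, where $S$ is the sum, over deleted $b\in B$, of the size of the tree of $b$ just before its deletion.

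Fix a vertex $v$ and a label $i<D$. List the vertices of $B$ reachable from $v$ in reverse order of deletion, with those never deleted first. This list does not depend on the labels. A vertex of label $i$ can be the root of $v$ only if it precedes all vertices of higher label in the list. The expected number of such vertices is at most $k$, since a label that is at least $i$ exceeds $i$ with probability $1/k$. The expected number of vertices of label $D$ is at most $nk^{-D}\le1$.

Therefore $\mathrm E[S]\le nk(D+1)$, and in expectation $O(nD)$ memories are written. There are $O(mD)$ updates. By the proof of Lemma 3, all other work takes $O((m+q)D^2)$ time. □

## 4 The Cycle Cancelling Framework

We return to basic flows. A free arc has *room* $u(a)-f(a)$ in its own direction and $f(a)-l(a)$ in the other. Its *slack* $s(a)$ is the smaller of the two.

The *reduced graph* of $f$ is obtained from the free arcs by applying two rules as long as possible:

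- Delete a vertex of degree at most 1, together with its arc.
- If a vertex of degree 2 meets two distinct arcs, replace them by one arc whose room in each direction is the smaller of their rooms.

This takes linear time. The cycles of the reduced graph correspond to the cycles of free arcs, so $f$ is basic exactly when its reduced graph is empty. Each component of a reduced graph is a single loop or has minimum degree at least 3. Hence a reduced graph with $m'$ arcs has cycle rank at least $m'/3$.

Ordinary cycle cancelling removes one cycle at a time. We cancel many at once. Call an integral circulation $z$ on the reduced graph *tight* if $|z(a)|\le s(a)$ for all arcs, with equality for at least $\gamma m'$ of them. Here $\gamma=2^{-233}$. We have made no attempt to optimize constants.

A *round* computes a tight circulation $z$. Both $f+z$ and $f-z$ are flows with the balances of $f$. An arc with $|z(a)|=s(a)$ ceases to be free in at least one of them. Thus one of the two, which we call the *good* flow, has a reduced graph with at most $(1-\gamma/2)m'$ arcs. The reduced graph of the other has at most $m'$ arcs.

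Each round works only on the current reduced graph. We record the merges and pass the changes down to the original arcs at the end, in linear time. It remains to find a tight circulation quickly.

## 5 Our Algorithm

The first step uses a small circulation to make many nearly equal numbers exactly equal.

**Lemma 4:** Let $T$ be a forest, let $C$ be a set of $N\ge1$ chords, and let each chord $a$ have an integer $t(a)\in[0,2^b)$. In $O((|T|+N)\log\log N)$ time we can find an integral circulation $y$ on $T\cup C$ and an integer $\tau$ such that:

- $|y|\le2^{b+14}$ on every arc, and $|\tau|\le2^{b+14}$;
- $t(a)-y(a)=\tau$ for at least $N/2^{16}$ chords.

**Proof:** We store $y$ only on the chords. We keep an integer $j$ and a set of *active* chords, for which $t(a)-y(a)$ is divisible by $2^j$. Initially $j=\max(0,b-\lceil\log N\rceil)$, $y(a)=t(a)\bmod2^j$, and all chords are active. At this point $|y|\le2^b$ on all arcs.

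While $j<b$ we perform a pass. Put
$$h=\lfloor(b-j)/4\rfloor+4,\qquad Q=2^h.$$
Root the trees of $T$ and work upward. Cut the arc above a vertex whenever the piece still attached below that arc contains at least $Q^2$ ends of chords. At most $2N/Q^2$ arcs are cut. Contract the uncut arcs. In the contracted graph every acyclic set of chords has at most $2N/Q^2$ members.

For an active chord $a$, let $\delta(a)$ be the distance from $t(a)-y(a)$ to the nearest multiple of $Q2^j$. Call $a$ *unfinished* if $\delta(a)>0$. There are at most $Q/2$ possible positive values of $\delta$.

While more than $2N/Q$ chords are unfinished, group them by $\delta$. In each group take a spanning forest in the contracted graph. By Lemma 1, find a unit circulation on the group that is nonzero on all its other chords. Add $\delta$ or $-\delta$ times this circulation to $y$. Each changed chord is finished by at least one of the two signs, so we choose a sign that finishes at least half of them.

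The spanning forests of all groups contain at most $N/Q$ chords. Hence each repetition finishes at least a quarter of the unfinished chords. Since $Q=O(N)$, we can group with reusable buckets, and a repetition takes time linear in the number of unfinished chords. The pass therefore takes $O(|T|+N)$ time. At its end the unfinished chords become inactive and $j$ increases by $h$.

During a pass, $t(a)-y(a)$ stays between two consecutive multiples of $Q2^j$, endpoints included. So the net change of a chord is at most $Q2^j$. The changes balance at every contracted piece, so a cut arc does not change. An uncut arc has fewer than $Q^2$ chord ends below it in its piece. Thus every arc changes by at most
$$Q^32^j\le2^{b+16-h}.$$

Each pass reduces $b-j$ by at least a quarter, so there are $O(\log\log N)$ passes. The values of $h$ are at least 4 and strictly decrease, so $\sum2^{-h}\le1/8$. It follows that at most $N/4$ chords become inactive, and that at the end $|y|\le2^b+2^{b+13}$.

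On the active chords, $t(a)-y(a)$ is now a multiple of $2^b$ of absolute value at most $2^{b+14}$. There are $2^{15}+1$ such multiples. Let $\tau$ be the most frequent one. □

We would now like to send a common amount through all these chords. An arc of the forest might then exceed its slack, because it already carries a little of $y$. We therefore send the amount in $r$ installments along different routes. Given unit circulations $c_1,\ldots,c_r$, call an arc $a$ *steady* if $c_1(a)=\cdots=c_r(a)\ne0$.

**Lemma 5:** Let $T$ be a forest, $C$ a set of chords and $X\subseteq C$. Let $Y$ be a set of at most $M$ arcs, each lying on a cycle of $(T\cup C)-X$. Suppose $r\ge2$ and $|X|\ge2^{3-r}M$. In $O(r(|T|+|C|))$ time we can find unit circulations $c_1,\ldots,c_r$ on $T\cup C$ such that:

- no arc of $Y$ is steady;
- at least $|X|/2^{r+1}$ arcs of $X$ are steady, and every steady arc of $X$ has value $+1$.

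**Proof:** Let $X_i$ be the set of arcs of $X$ on which $c_1,\ldots,c_i$ all equal $+1$. Let $Y_i$ be the set of pairs $(a,e)\in Y\times\{-1,1\}$ such that $c_1,\ldots,c_i$ all equal $e$ on $a$. Thus $X_0=X$ and $|Y_0|\le2M$.

For $i<r$, give each arc a weight equal to the number of pairs of $Y_{i-1}$ containing it. Apply Lemma 1 to $X_{i-1}$, and then apply Lemma 2 to the arcs of $(T\cup C)-X$ that are not bridges. We get an even set of weight at most $|Y_{i-1}|/2$ that meets $X$ exactly in $X_{i-1}$. Let $c$ be a unit circulation that is nonzero exactly on this set.

Averaged over the two choices $c_i=\pm c$, the size of $X_i$ is $|X_{i-1}|/2$ and the size of $Y_i$ is at most $|Y_{i-1}|/4$. We can therefore choose the sign so that
$$\Phi_i=2^i|X_i|-4^i2^{1-r}|Y_i|$$
is at least $\Phi_{i-1}$. Since $\Phi_0\ge|X|/2$, we obtain
$$|X_{r-1}|-|Y_{r-1}|=\Phi_{r-1}/2^{r-1}\ge|X|/2^r.$$

For the last circulation, let $T'$ be $T$ without the arcs occurring in $Y_{r-1}$. Extend $T'$ to a spanning forest of $T'\cup X_{r-1}$. This uses at most $|Y_{r-1}|$ arcs of $X_{r-1}$, so at least $|X|/2^r$ of them are chords of the new forest. Apply Lemma 1 to these chords, and choose the sign of $c_r$ so that it is $+1$ on at least half of them.

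The circulation $c_r$ vanishes on every arc occurring in $Y_{r-1}$, so no arc of $Y$ is steady. An arc of $X$ with $c_1=-1$ has $c_2=0$, so it is not steady either. □

Next we treat arcs whose slacks are within a constant factor of one another. The *level* of an arc is $\lfloor\log s(a)\rfloor$.

**Lemma 6:** Let $H$ be a set of $M\ge1$ arcs lying in 28 consecutive levels. Let $F$ be a forest of $O(M)$ other arcs such that $F\cup H$ has cycle rank at least $M/8$. In $O(M\log\log M)$ time we can find an integral circulation $z$ on $F\cup H$ such that:

- $|z|\le s$ on $H$, with equality on at least $M/2^{229}$ arcs;
- $|z|\le2\max_{a\in H}s(a)$ on $F$.

**Proof:** Give the arcs of $F$ infinite weight and the arcs of $H$ their slacks. Compute a maximum weight spanning forest $T$ in $O(M\log\log M)$ time [3]. It contains $F$ and has at least $M/8$ chords. Every arc of $H$ on the cycle of a chord has at least the slack of that chord.

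Group the chords by their level and by the 24 bits that follow the leading bit of the slack. Let $C$ be a largest group and let $\ell$ be its level. Then $|C|\ge M/2^{32}$. We set $z=0$ on all other chords, and from now on "chord" means a member of $C$.

If $\ell\le24$, all chords have the same slack. We multiply by this slack the unit circulation that Lemma 1 gives for $C$, and we are done.

Otherwise put $b=\ell-24$ and $\Delta=2^{b+14}$. The slacks of the chords lie in an interval $[\sigma,\sigma+2^b)$, where $\sigma$ is an integer with $\sigma\ge2^\ell=1024\Delta$. Apply Lemma 4 with $t(a)=s(a)-\sigma$. We get $y$ and $\tau$ with $|y|,|\tau|\le\Delta$, and a set $C'\subseteq C$ of at least $M/2^{48}$ chords with
$$s(a)-y(a)=\sigma+\tau\qquad(a\in C').$$

For every arc of $T\cap H$ that lies on the cycles of two or more chords, pick two such chords and declare them in conflict. This takes linear time. Number the vertices in preorder, and give each chord end the number of the opposite end. For each subtree keep the two smallest and the two largest of these numbers, together with their chords. If two or more chords leave the subtree, two of them are among those kept.

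There are at most $M$ conflicts, so at least half the chords of $C'$ are in at most $4M/|C'|$ conflicts each. A greedy choice among these gives a conflict-free set $X\subseteq C'$ with
$$|X|\ge|C'|^2/(10M)\ge M/2^{100}.$$

Let $Y$ be the set of arcs of $H$ that lie on the cycle of some chord in $C-X$, including these chords. Apply Lemma 5 with $r=128$. Since $\sigma+\tau\ge1023\Delta$, we can write $\sigma+\tau=d_1+\cdots+d_r$ with integers $d_i\ge2\Delta$. Put
$$z=y+d_1c_1+\cdots+d_rc_r.$$
On an arc that is not steady,
$$|z|\le\Delta+(\sigma+\tau)-2\Delta\le\sigma.$$

We check each kind of arc.

- An arc of $Y$ is not steady and has slack at least $\sigma$.
- A steady arc $a\in X$ has $z(a)=y(a)+\sigma+\tau=s(a)$. There are at least $M/2^{229}$ of these. Every other arc of $X$ has $|z(a)|\le\sigma\le s(a)$.
- An arc $g\in(T\cap H)-Y$ lies only on cycles of chords in $X$. As $X$ is conflict-free, there is at most one such chord. If there is none, then $z(g)=0$. If there is one, say $a$, then $|z(g)|=|z(a)|\le s(a)\le s(g)$.
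- On $F$ we have $|z|\le\sigma+2\Delta\le2\sigma$. □

Finally we allow arbitrary slacks. An arc that Lemma 6 brings close to its bound cannot also carry flow for arcs of much smaller slack. We therefore use each range of levels for only one of these two purposes.

**Lemma 7:** A tight circulation in a reduced graph with $m$ arcs can be found in $O(m\log\log m)$ time.

**Proof:** Sort the arcs by level in $O(m\log\log m)$ time [11]. Divide the residues modulo 32 into eight runs of four consecutive residues. One run contains the levels of at most $m/8$ arcs, and we discard these arcs. The rest fall into *blocks* of 28 consecutive levels, with at least four unused levels between any two blocks.

Start with an empty forest $F$ and examine the nonempty blocks from the highest to the lowest. We *take* a block $H$ if $F\cup H$ has cycle rank at least $|H|/8$, and in that case we leave $F$ unchanged. Otherwise we extend $F$ to a spanning forest of $F\cup H$, which omits fewer than $|H|/8$ arcs. With union-find this stays within the time bound.

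The graph has cycle rank at least $m/3$, so at least $m/3$ arcs lie outside the final $F$. The taken blocks therefore contain at least $m/3-m/8-m/8=m/12$ arcs.

For a taken block $H$, let $F_H$ be the forest at the time $H$ was examined. Keep only the paths of $F_H$ between ends of arcs of $H$. Then suppress the vertices of degree 2 that are not such ends. This leaves $O(|H|)$ arcs and preserves the cycles of $F_H\cup H$.

These compressed forests can all be built in linear time, since each tree of $F_H$ is a subtree of the final $F$. Radix sort the ends by block, by their tree in $F_H$, and by preorder in $F$. The branching vertices are then nearest common ancestors of consecutive ends, and each is found in constant time [13].

Apply Lemma 6 to every taken block with its compressed forest. Let $z$ be the sum of the resulting circulations, with its values on $F$ computed once at the end. An arc of a taken block is used only by that block, so it satisfies $|z|\le s$. Equality holds on at least $(m/12)/2^{229}\ge\gamma m$ arcs.

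An arc $g\in F$ of level $\ell$ is used only by lower blocks, whose slacks are less than $2^{\ell-4}$. Hence
$$|z(g)|\le2^{\ell-3}(1+2^{-32}+2^{-64}+\cdots)<s(g).$$
On all other arcs $z=0$. □

Combining Lemma 7 with Section 4, we have:

**Theorem 4:** Let $f$ be a flow in a network of $m$ arcs, with all values and bounds integers of $O(1)$ words. In deterministic $O(m\log\log m)$ time we can find a basic flow $g$ that has the balances of $f$ and agrees with $f$ on every arc that is not free in $f$. In the same expected time we can find a random such $g$ with $\mathrm E[g]=f$.

**Proof:** For the first claim, move to the good flow in every round. The sizes of the reduced graphs decrease geometrically. All flows remain integral and within the given bounds, so every number used fits into $O(1)$ words.

For the second claim, choose between $f+z$ and $f-z$ with a fair coin. The expected number of rounds until a good flow is chosen is at most 2, which gives the time bound. The flows form a bounded martingale that stops with probability 1, so $\mathrm E[g]=f$. □

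Now let the arcs have integral costs of $O(1)$ words. Write $\mathrm{gap}(f)$ for the cost of $f$ minus the least cost of a flow with the same balances.

**Theorem 5:** Under the assumptions of Theorem 4, and for $0<\epsilon\le1$, a basic flow $g$ as in that theorem with $\mathrm{gap}(g)\le(1+\epsilon)\,\mathrm{gap}(f)$ can be found in deterministic $O(m\log\log m\log(2/\epsilon))$ time.

**Proof:** Give a merged arc the signed sum of the costs of its two arcs. We work in stages $k=1,2,\ldots$. In stage $k$ put $L=k+1+\lceil\log(1/\epsilon)\rceil$, and let $f_0$ be the current flow. For $i=1,\ldots,L$, run a round on $f_{i-1}$, taking $z=0$ if that flow is basic. Call the good flow $g_i$ and the other flow $f_i$. Then
$$f_0=\sum_{i=1}^L2^{-i}g_i+2^{-L}f_L.$$
The gap is affine and nonnegative, so the cheapest $g_i$ has gap at most $\mathrm{gap}(f_0)/(1-2^{-L})$. We continue from that flow.

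The numbers $2^{-L}$ sum to at most $\epsilon/2$ over all stages. So the gap grows by a factor of at most $1/(1-\epsilon/2)\le1+\epsilon$. Stage $k$ runs $L$ rounds on at most $(1-\gamma/2)^{k-1}m$ arcs, and summing over $k$ gives the time bound. □

**Corollary:** Suppose the data, after multiplication by a given common denominator, are integers of $O(1)$ words. Then each of the following takes deterministic $O(m\log\log m)$ time:

(a) turning a minimum cost flow into a basic minimum cost flow;

(b) turning a transportation plan with $m$ nonzero entries, on $n$ rows and columns in all, into one with the same marginals and fewer than $n$ nonzero entries;

(c) rounding every value of a flow with integral balances up or down so that the balances are preserved.

**Proof:** For (a), use Theorem 5 with $\epsilon=1$. For (b), use lower bounds 0 and upper bounds exceeding the total mass, so that every nonzero entry is free. For (c), use floors and ceilings as bounds. A leaf of the forest of free arcs would have a fractional balance, so no free arc remains. □

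## 6 Conclusion

Neither basic flows nor the Reach problem need the full logarithm of dynamic trees. We have not been able to show the same for blocking flows in sparse acyclic networks. Our cycle cancelling relies on arcs having room in both directions, and an arc without flow does not have it.

We also leave open whether the factor $1+\epsilon$ can be removed from Theorem 5. Finally, we do not know whether Theorem 3 extends to inputs that depend on earlier answers, as they do in Han's flow algorithm.
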